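# The Price of Gating by Confidence in Mixtures of Weak & Strong Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mowst⋆ (Zeng et al., 2024) mixes a weak MLP with a strong GNN and has no router. The MLP's weight is a monotone function of the dispersion of its own prediction, so one probability vector must express both what to predict and how much that prediction should count. We determine the worst-case cross-entropy cost of this design, relative to an optimal router, when the weak expert is trained through the gate. For variance, entropy and top probability, the price under the best monotone rescaling tends to $\log\varphi$ as the number of classes $n$ grows, where $\varphi$ is the golden ratio. No symmetric convex dispersion has a larger limit. Gating on the *least* likely class lowers the price to $(W(n/e)+o(1))/n\sim(\log n)/n$, where $W$ is Lambert's function. This is optimal among symmetric gates, and the optimum over all confidence functions is $(W(n/4)+o(1))/n$. The lower bound rests on a sharp inequality for Kullback–Leibler balls inside convex sets. We also obtain tight rates when the gate and a GCN expert are trained as well.

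| Gate | Gate fixed in advance, GNN frozen | Gate, MLP and GCN all trained |
|---|---|---|
| Best monotone function of variance, entropy and top probability | $\log\varphi-o(1)$ | $\Theta(1)$ |
| Best symmetric confidence function | $(W(n/e)+o(1))/n$ | $(1+o(1))(\log n)/n$ |
| Best confidence function | $(W(n/4)+o(1))/n$ | $\Theta(1/n)$ |

*Table 1: Worst-case excess cross-entropy over an optimal router. Here $\log\varphi=0.4812\ldots$*

## 1 Introduction

A Mixture-of-Experts usually has a router, which reads the input and assigns weights to the experts. Zeng et al. (2024) replace it by a confidence function $C$. Their model Mowst⋆ predicts $C(p)\,p+(1-C(p))\,p'$, where $p$ comes from an MLP and $p'$ from a GNN. They observe that a router can simulate any such gate. We ask the converse: *how well can a confidence gate simulate a router, and which notion of confidence does it best?*

For frozen experts, confidence is known to be an imperfect routing signal (Jitkrittum et al., 2023). In Mowst⋆, however, the MLP is trained through the gate and can alter its prediction to obtain the weight it needs. The alteration has a cost, since the altered prediction enters the mixture. A router and an expert together control $n$ numbers, while a self-gating expert controls $n-1$. The question is what the missing degree of freedom is worth.

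**Contributions.** We reduce the question to approximating a simplex by a hypersurface in KL divergence, and solve it to the precision of Table 1. First, the usual measures of confidence are asymptotically the worst symmetric convex ones: they can multiply the perplexity by the golden ratio. Second, the class of confidence functions defined by Zeng et al. already contains gates whose price vanishes. The simplest reads only the smallest predicted probability. Third, we prove matching lower bounds for the whole class, including for learned gates on explicit graphs. Finally, the upper bound for the smallest-probability gate does not grow with the number of experts.

## 2 The Price of a Gate

§2.1 defines the price. §2.2 treats the standard dispersions and §2.3 the optimal ones. §2.4 covers restricted weak experts and many-expert mixtures. All proofs are in Appendix A.

**Notations.** Let $\Delta$ be the probability simplex on $n\ge2$ classes, with vertices $e_j$ and uniform vector $u$. Put $\beta=1-1/n$ and $\varphi=(1+\sqrt5)/2$. Logarithms are natural. We write $H$ and $\mathrm{KL}$ for entropy and relative entropy, $H_2$ and $\mathrm{kl}$ for their binary versions, and $\mathrm{TV}$ for total variation distance. Lambert's function satisfies $W(t)e^{W(t)}=t$ and $W(t)=\log t-\log\log t+o(1)$. Asymptotic terms refer to $n\to\infty$ and are uniform over gates and data.

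### 2.1 Confidence gates and routers

**Definition 2.1** (Zeng et al., 2024). A *dispersion* is a continuous quasiconvex function $D$ on $\Delta$ that vanishes at $u$ and is positive elsewhere. A *confidence function* is $C=G\circ D$, where $G$ is non-decreasing, $G(0)=0$, and $0<G(t)\le1$ for $t>0$.

Every confidence function is quasiconvex. We call a function *symmetric* if it is invariant under permutations of the classes. The three *standard dispersions* are variance, negative entropy and top probability:
$$\|p\|_2^2-1/n,\qquad \log n-H(p),\qquad \max\nolimits_jp_j-1/n.$$
A *standard gate* is any $[0,1]$-valued function of these three quantities that is non-decreasing in each.

An *instance* $I$ is a finite set $V$ of nodes with self-features $x_v$, labels $y_v$ and strong predictions $p'_v\in\Delta$. As in §2.3 of Zeng et al., the strong expert is frozen and the weak expert is an arbitrary function of the self-features. A weak expert $p$ with a router $c$ taking values in $[0,1]$ has loss
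$$L(c,p)=-\frac1{|V|}\sum_{v\in V}\log\Big(c(x_v)\,p(x_v)_{y_v}+(1-c(x_v))\,p'_{v,y_v}\Big).$$

**Definition 2.2.** For a gate $C:\Delta\to[0,1]$, the *gap* on $I$ and the *price* are
$$\operatorname{gap}(C,I)=\inf_qL(C\circ q,q)-\min_{c,p}L(c,p),\qquad \rho(C)=\sup_I\operatorname{gap}(C,I).$$

The question is specific to Mowst⋆. The loss of the unstarred Mowst is affine in $c$, so it has a binary optimal router, and the step gate $G(t)=\mathbf 1[t>0]$ gives the same infimum.

### 2.2 Standard dispersions

**Theorem 2.3.**

1. For every $n$ and every symmetric convex dispersion $D$, we have $\inf_G\rho(G\circ D)\le\log\varphi$.
2. Every standard gate has $\rho(C)\ge\log\varphi-o(1)$.

In particular, $\inf_G\rho(G\circ D)\to\log\varphi$ for each of the three standard dispersions.

**Intuition.** Consider two groups of nodes. In the first, the labels are noise but the GNN is confident. A router gives full weight to a uniform weak prediction. In the second, the GNN is right apart from some exceptions, all in class 1. A router gives partial weight to the prediction $e_1$. A standard gate orders these two predictions the other way round, and reversing that order requires moving a constant amount of probability. Balancing the resulting losses at a common value $\delta$ gives $e^{-\delta}+e^{-2\delta}=1$.

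### 2.3 Optimal dispersions

A good gate must be able to change from nearly 0 to nearly 1 close to *every* prediction. Its sublevel sets are convex, so we need a convex set whose boundary passes near every point of $\Delta$. Such sets exist because every distribution has a class of probability at most $1/n$, and changing that probability is cheap. This suggests the symmetric convex dispersion
$$D_{\min}(p)=1-n\min\nolimits_jp_j.$$

**Theorem 2.4.** Over the confidence functions of Definition 2.1,
$$\inf_{C\text{ symmetric}}\rho(C)=\frac{W(n/e)+o(1)}n,\qquad \inf_C\rho(C)=\frac{W(n/4)+o(1)}n.$$
The first value is achieved by $D_{\min}$. The second is achieved by
$$D_\theta(p)=\frac{1-\theta}n+\max_j(\theta p_j-p_{j+1}),$$
with indices modulo $n$ and $\theta=W(n/4)/n$. In both cases $G$ is piecewise linear.

**An explicit gate.** For $n\ge3$, let $C_{\min}$ be the piecewise linear function of $t=\min_jp_j$ through
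$$(0,1),\quad(n^{-2},1),\quad\big((2n-1)n^{-3},\,1/n\big),\quad(1/n,0).$$
The proof shows that $\rho(C_{\min})\le\frac{\log n}n+\frac1{n-1}$. This gate does not rely on high-precision outputs. Its slope with respect to $\log t$ is at most 2 in absolute value, so it is 4-Lipschitz in the sup norm of the logits.

The lower bound over all confidence functions comes from a geometric fact: a convex set that comes close to every vertex contains a KL ball of a definite radius.

**Theorem 2.5.** Let $0<s<1/2$. Suppose a convex set $K\subseteq\Delta$ contains, for each $j$, a point $r^j$ with $r^j_j\ge1-s$. Then some $p\in\Delta$ satisfies
$$\mathrm{KL}(p\|q)\ge\frac1n\log\frac1{4s(1-s)}\qquad\text{for all }q\in\Delta\setminus K.$$
For every even $n$ and every $s$, this bound is best possible.

The centre $p$ cannot always be $u$. Indeed, $K=\{q:q_1\ge s\}$ need not contain $u$. We find the centre by a minimax argument.

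### 2.4 Restricted experts and many experts

The rate $(\log n)/n$ does not depend on universal approximation. Any routed model can be converted by a fixed output layer.

**Proposition 2.6.** Let $n\ge3$ and fix a class $j$. There is an explicit continuous map $(c,p)\mapsto q$ such that replacing $(c,p)$ by $(C_{\min}(q),q)$ raises the loss by at most $2f\log n+\frac2{n-2}$ on every instance in which class $j$ has frequency $f$. For the rarest class, $f\le1/n$.

Zeng et al. also mix $k$ progressively stronger experts, giving expert $i$ the weight $c_i\prod_{j<i}(1-c_j)$, with $c_k=1$. Let expert $k$ be frozen. Let each expert $i<k$ be an arbitrary function of its own input $x_v^i$, such as a neighborhood of $v$. We compare $c_i=C(p_i)$ with routers $c_i$ that read $x_v^i$.

**Proposition 2.7.** For each $k$, some shared gate $G\circ D_{\min}$ has gap at most $(W(n/e)+o(1))/n$ on all $k$-expert instances. The $o(1)$ term does not depend on $k$.

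## 3 Learned Gates on Graphs

Zeng et al. also learn $G$ and train the GNN. We now allow both, and let $D$ be learned too. For a partially labelled graph and a family $\mathcal C$ of gates, take the infimum of the Mowst⋆ loss over $C\in\mathcal C$, weak experts, and GCNs (Kipf & Welling, 2017) of any depth and width. Subtract the infimum over routers, weak experts and GCNs. Let $\bar\rho(\mathcal C)$ be the supremum of this difference over finite graphs.

**Theorem 3.1.**

1. For standard gates, $\frac1{600}\le\bar\rho\le\log\varphi$.
2. For symmetric confidence functions, $\bar\rho=(1+o(1))\frac{\log n}n$.
3. For all confidence functions, $\frac1{600n}\le\bar\rho\le\frac{2\log2}n$.

The lower bounds hold on disjoint unions of edges on which the routed infimum is the Bayes loss.

Thus the logarithm disappears only when the gate is both learned and asymmetric. Either freedom alone leaves the leading term unchanged. With a frozen strong expert, the constant in part 1 can be much improved.

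**Proposition 3.2.** For all large $n$, there is a single instance on which every standard gate has gap at least $1/3$.

## 4 Related Work

**Confidence and deferral.** The closest work is Zeng et al. (2024), from which we take the model, the gate class and the grouping of nodes by self-features. They bound the location of the optimal weak prediction for the unstarred loss, and compare the mixture's expressive power with that of its experts. They do not bound the loss relative to a router. Jitkrittum et al. (2023) characterize when confidence-based deferral is optimal for frozen classifiers. Cortes et al. (2016) motivate separate rejectors by the limitations of restricted hypothesis classes. Our lower bounds persist for a retrained, unrestricted weak expert.

**Experts that gate themselves.** Gatekeeper (Rabanser et al., 2025) fine-tunes a small model so that its entropy or top probability signals deferral. Lv et al. (2025) and Liu et al. (2026) replace routers by the experts' internal scores, and Bause et al. (2026) study confidence as a proxy for competence. Other methods add an $(n+1)$-st output for abstention (Ziyin et al., 2019; Mozannar & Sontag, 2020). Our price measures the value of that extra output in a soft mixture. We know of no earlier minimax analysis of it.

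**Approximation in KL divergence.** Maximal divergence from a model has been studied for exponential families and for linear and toric models (Rauh, 2011; Alexandr & Hoşten, 2023). An exponential family that is not dense in the simplex has maximal divergence at least $\log2$ (Rauh, 2011, Corollary 10). Our models are instead hypersurfaces traced by quasiconvex functions. The proofs use the EM inequality (Dempster et al., 1977), Varah's (1975) bound for diagonally dominant matrices, and the dual bound for divergence to a half-space (Honda & Takemura, 2010). Each is rederived where needed.

## 5 Conclusion

A confidence gate can replace a router at a cost that vanishes with the number of classes, provided the dispersion is chosen well. Variance, entropy and top probability cost $\log\varphi$ in the limit. The least likely class costs about $(\log n)/n$, and no fixed confidence function improves that leading term. Whether gradient training realizes this advantage on benchmarks remains to be tested.

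## A Proof and Derivation

We use data processing, Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, the Hellinger bound $\mathrm{KL}(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and
$$\mathrm{kl}(a\|b)\ge a\log(a/b)-a.\tag{1}$$
Inequalities between vectors are coordinatewise, and $0\cdot\infty=0$.

### A.1 Proofs related to the reduction

Write $[c,p]=(cp,1-c)$, a distribution on $n+1$ symbols. For $b\in\{\beta,1\}$, define
$$d_b(c,p)=\inf_{q\in\Delta}\mathrm{KL}\big([bc,p]\,\|\,[bC(q),q]\big)=\inf_{q\in\Delta}\big\{\mathrm{kl}(bc\|bC(q))+bc\,\mathrm{KL}(p\|q)\big\}.$$

**Lemma A.1.** Every gate satisfies $\sup d_\beta\le\rho(C)\le\sup d_1$.

*Proof. Upper bound.* We treat $k$ experts at once. Take an optimal routed model, and put
$$T_v(i)=c_i\,p_{i,y_v}\prod_{j<i}(1-c_j),\qquad \pi_v(i)=T_v(i)\Big/\sum_jT_v(j),$$
with all functions evaluated at $v$. Let $\tilde T_v$ be the corresponding terms for a gated model with experts $q_i$. By Jensen's inequality, its excess loss is at most
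$$\frac1{|V|}\sum_v\sum_i\pi_v(i)\log\frac{T_v(i)}{\tilde T_v(i)}.$$
For each $i<k$ and input value $x$, define $M=M_{i,x}\ge0$ and $(\bar c,\bar p)=(\bar c_{i,x},\bar p_{i,x})\in[0,1]\times\Delta$ by
$$M\bar c\,\bar p_y=\frac1{|V|}\sum_{v:\,x_v^i=x,\ y_v=y}\pi_v(i),\qquad M(1-\bar c)=\frac1{|V|}\sum_{v:\,x_v^i=x}\ \sum_{j>i}\pi_v(j).$$
Expanding the logarithms turns the Jensen bound into
$$\sum_{i,x}M\Big(\mathrm{KL}\big([\bar c,\bar p]\,\|\,[C(q_i(x)),q_i(x)]\big)-\mathrm{KL}\big([\bar c,\bar p]\,\|\,[c_i(x),p_i(x)]\big)\Big).$$
Drop the subtracted terms and optimize each $q_i(x)$ separately. This gives
$$\operatorname{gap}\le\sum_{i,x}M_{i,x}\,d_1(\bar c_{i,x},\bar p_{i,x}),\quad\text{where}\quad\sum_xM_{i,x}\le1,\quad\sum_{i,x}M_{i,x}\bar c_{i,x}\le1.\tag{2}$$
The case $k=2$ is the claim.

*Lower bound.* For rational $(c,p)$, let the *block* $B(c,p)$ be a finite set of nodes with a common self-feature. Each node carries a hint $z$ and a label $y$, with empirical law
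$$z\sim u,\qquad y\mid z\sim cp+(1-c)e_z.$$
The strong expert predicts $e_z$, so the routed model $(c,p)$ attains the Bayes loss. The excess loss of a weak prediction $q$ is therefore the divergence between the true and predicted laws of $(z,y)$.

Map $(z,y)$ to $y$ if $y\ne z$, and to an extra symbol otherwise. The two laws become $[\beta c,p]$ and $[\beta C(q),q]$. Data processing gives $\rho(C)\ge d_\beta(c,p)$.

Finally, $d_\beta$ is the minimum of a jointly lower semicontinuous divergence over the compact closure of $\{[\beta C(q),q]:q\in\Delta\}$. It is thus lower semicontinuous, and the bound extends to all $(c,p)$. ∎

For $0<\gamma<1$ and $\ell>0$, define
$$\psi(\gamma,\ell)=\max_{0\le c\le\gamma}\min\{\mathrm{kl}(c\|\gamma),\,c\ell\}.$$
For $0<\eta<1$, write $\eta'=\log\frac1{1-\eta}$.

**Lemma A.2.** Let $D$ be a convex dispersion and let $\tau,a,\ell>0$. Suppose that:

- (i) for each $p$ with $D(p)\le\tau$, some $r$ has $D(r)\ge\tau$ and $\mathrm{KL}(p\|r)\le a$;
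- (ii) for each $j$, some $r^j$ has $D(r^j)\le\tau$ and $r^j_j\ge e^{-\ell}$.

For $0<\gamma\le1$, let $G$ be piecewise linear through $(0,0)$, $((1-\eta)\tau,\eta\gamma)$ and $(\tau,\gamma)$, and constant afterwards. Then $C=G\circ D$ satisfies
$$d_1(c,p)\le\eta'+\begin{cases}c\max\{a,\ell\}&\text{if }\gamma=1,\\ \max\{a+\log\frac1\gamma,\ \psi(\gamma,\ell)\}&\text{if }\gamma<1.\end{cases}$$

*Proof.* If $D(p)\le\tau$, take $r$ from (i). Otherwise take $r=\sum_jp_jr^j$, which has $D(r)\le\tau$ and $r\ge e^{-\ell}p$. In both cases the segment from $p$ to $r$ contains a point $q$ with $D(q)=\tau$. By convexity, $\mathrm{KL}(p\|q)$ is at most $a$ in the first case and at most $\ell$ in the second.

Let $q_t=(1-t)q+tu$. Then $C(q_0)=\gamma$. Convexity gives $D(q_\eta)\le(1-\eta)\tau$, so $C(q_\eta)\le\eta\gamma$. Hence, for any $g\in[0,\gamma]$, some $t\in[0,\eta]$ has $C(q_t)=\max\{g,\eta\gamma\}$. For this $t$ we have $[C(q_t),q_t]\ge(1-\eta)[g,q]$, and so
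$$d_1(c,p)\le\mathrm{kl}(c\|g)+c\,\mathrm{KL}(p\|q)+\eta'.\tag{3}$$

For $\gamma=1$, take $g=c$. For $\gamma<1$, note that $\mathrm{kl}(c\|\gamma)\le\log\frac1\gamma$ when $c\ge\gamma$. If $D(p)\le\tau$, take $g=\min\{c,\gamma\}$. If $D(p)>\tau$, predicting $p$ itself gives $d_1(c,p)\le\mathrm{kl}(c\|\gamma)$, which suffices for $c\ge\gamma$. For $c<\gamma$, (3) with $g=c$ also gives $c\ell+\eta'$. The smaller of the two bounds is at most $\psi(\gamma,\ell)+\eta'$. ∎

**Lemma A.3.** Let $F$ be symmetric and quasiconvex on $\Delta$, and let $m\in[0,1]$. If $\max_jr_j\ge1-\beta m$ and $\min_jq_j\ge m/n$, then $F(q)\le F(r)$.

*Proof.* Assume $r_1$ is the largest coordinate. Averaging $r$ over the permutations that fix class 1 gives $\bar r=(1-m')e_1+m'u$, with $0\le m'\le m$ and $F(\bar r)\le F(r)$. The convex hull of the permutations of $\bar r$ is $\{p\in\Delta:\min_jp_j\ge m'/n\}$, which contains $q$. ∎

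### A.2 Proofs related to standard dispersions

**Lemma A.4.** For $\gamma,h\in(0,1)$ and $\ell=\log\frac1{1-h}$, we have $2\psi(\gamma,\ell)\ge\log\frac1{1-\gamma h}$. Moreover, some such pair has $\gamma h=1/\varphi$ and $\psi(\gamma,\ell)=\log\varphi$.

*Proof.* On $[0,\gamma]$, the function $\mathrm{kl}(c\|\gamma)$ decreases to 0 and $c\ell$ increases from 0. So $\psi$ is their common value where they cross. The first claim follows from the identity
$$\mathrm{kl}(c\|\gamma)+c\ell=\mathrm{kl}(c\|c^*)+\log\frac1{1-\gamma h},\qquad c^*=\frac{\gamma(1-h)}{1-\gamma h}\in(0,\gamma).$$

Now impose $\gamma h=1/\varphi$, so that $1-\gamma h=\varphi^{-2}$. At $c=c^*$, the two terms on the left sum to $2\log\varphi$. The term $c^*\ell$ is continuous in $h\in(1/\varphi,1)$. It tends to $2\log\varphi$ as $h\to1/\varphi$ and to 0 as $h\to1$. So for some $h$ both terms equal $\log\varphi$, and then $c^*$ is the crossing point. ∎

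**Lemma A.5.** There are positive $\varepsilon_n\to0$ with the following property. If $h=e^{-\mathrm{KL}(u\|q)}\ge1/e$ and $r_1>1-h+\varepsilon_n$, then $C(r)\ge C(q)$ for every standard gate $C$.

*Proof.* The statement is vacuous for $\varepsilon_n=1$, so let $n$ be large. Put $S=\{j:q_j>(\log n)/n\}$. Then $u(S)\le1/\log n$, and data processing gives
$$\log\frac1h\ge(1-u(S))\log\frac1{1-q(S)}-H_2(u(S)).$$
Thus $q(S)\le1-h+o(1)$. It follows that
$$\max_jq_j\le\|q\|_2\le q(S)+\sqrt{\tfrac{\log n}n}\le1-h+o(1),$$
$$H(q)\ge(1-q(S))\log\tfrac n{\log n}\ge(h-o(1))\log n.$$
On the other hand, $\|r\|_2\ge\max_jr_j\ge r_1$ and $H(r)\le\log2+(1-r_1)\log n$. For a suitable $\varepsilon_n\to0$, all three standard dispersions are therefore at least as large at $r$ as at $q$. ∎

#### Proof of Theorem 2.3

*Part 1.* Take $\gamma,h$ from the second claim of Lemma A.4. Put $w=(1-h)e_1+hu$ and $\tau=D(w)>0$. The permutations of $w$ give condition (ii) of Lemma A.2 with $\ell=\log\frac1{1-h}$.

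Given $p$ with largest coordinate $p_j$, let $r=hp+(1-h)e_j$. Then $r_j\ge1-\beta h$, so $D(r)\ge\tau$ by Lemma A.3. Since $r\ge hp$, condition (i) holds with $a=\log\frac1h$. Lemmas A.1 and A.2 give $\rho\le\log\varphi+\eta'$. Let $\eta\to0$.

*Part 2.* Since $\log\varphi<1/2$, we may suppose that $\rho(C)<\delta\le1/2$ and that $n$ is large. By Lemma A.1 at $(1,u)$, there is a $q$ such that $\gamma=C(q)$ and $h=e^{-\mathrm{KL}(u\|q)}$ satisfy
$$\mathrm{kl}(\beta\|\beta\gamma)+\beta\log\tfrac1h<\delta.$$
In particular $h\ge1/e$. Also $\mathrm{kl}(\beta\|\beta\gamma)\ge\beta\log\frac1\gamma-\frac{\log n}n$, so $\gamma h\ge e^{-\delta}-o(1)$.

Put $h'=h-\varepsilon_n\in(0,1)$ and $\ell=\log\frac1{1-h'}$. By Lemma A.5, every $r$ has $C(r)\ge\gamma$ or $\mathrm{KL}(e_1\|r)\ge\ell$. So for all $c\le\gamma$,
$$\delta>d_\beta(c,e_1)\ge\min\{\mathrm{kl}(\beta c\|\beta\gamma),\ \beta c\ell\}.$$
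Hence $\delta>\psi(\beta\gamma,\ell)$, and Lemma A.4 yields
$$e^{-2\delta}\le1-\beta\gamma h'\le1-e^{-\delta}+o(1).$$
This forces $\delta\ge\log\varphi-o(1)$. Let $\delta\downarrow\rho(C)$. ∎

### A.3 Proofs related to optimal dispersions

#### Proof of Theorem 2.5

**The inverse matrix.** Let $R$ be the stochastic matrix with rows $r^j$. For a vector $w$ and an index $i$ with $|w_i|=\|w\|_\infty$, we have $|(Rw)_i|\ge(1-2s)\|w\|_\infty$. So $A=R^{-1}$ exists, and its absolute row sums are at most $1/(1-2s)=1+2N$, where $N=s/(1-2s)$. The rows of $A$ sum to 1. Therefore the negative entries of each row have total magnitude at most $N$, and all entries lie in $[-N,1+N]$.

**A matrix game.** Let $\lambda=\frac1{2N(1+N)}$ and $f(t)=\log(1+\lambda t)$. Then
$$f(1+N)=\log\frac1{2s},\qquad f(-N)=\log\frac1{2(1-s)}.$$
Their sum is $\Lambda=\log\frac1{4s(1-s)}>0$. Put $\alpha_+=f(1+N)/(1+N)$ and $\alpha_-=-f(-N)/N$. Concavity gives $0<\alpha_+\le\alpha_-$ and
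$$f(t)\ge\alpha_+t-(\alpha_--\alpha_+)\max\{-t,0\}\qquad\text{on }[-N,1+N].$$

Take any $\nu\in\Delta$. Put $\mu=A\nu$, and choose $i$ maximizing $\mu_i$. Since $\nu=R\mu$ and $R$ is stochastic, $\mu_i\ge\|\nu\|_\infty\ge1/n$. Thus
$$\sum_jf(A_{ij})\nu_j\ \ge\ \alpha_+\mu_i-(\alpha_--\alpha_+)N\|\nu\|_\infty\ \ge\ \|\nu\|_\infty\big(\alpha_+(1+N)-\alpha_-N\big)\ \ge\ \frac\Lambda n.$$
By the minimax theorem, some $p\in\Delta$ has $\sum_ip_if(A_{ij})\ge\Lambda/n$ for every $j$.

**The ball.** Let $q\in\Delta\setminus K$, viewed as a row vector, and put $\zeta=qA$. Then $q=\sum_j\zeta_jr^j$ and $\sum_j\zeta_j=1$, so some $\zeta_j<0$. The nonnegative vector $\tilde q_i=q_i(1+\lambda A_{ij})$ has total mass $1+\lambda\zeta_j<1$. Gibbs' inequality gives $\sum_ip_i\log(p_i/\tilde q_i)\ge0$. That is,
$$\mathrm{KL}(p\|q)\ge\sum_ip_if(A_{ij})\ge\Lambda/n.$$

**Tightness.** For even $n$, split the classes into pairs $\{j,j'\}$. Let $K$ be the set of $q$ with $q_j\ge s(q_j+q_{j'})$ for all $j$. It contains the points $(1-s)e_j+se_{j'}$. A centre $p$ must lie in $K$, and it gives some pair mass at most $2/n$. Re-split that mass so that the smaller share is just below $s$. This leaves $K$ at a cost whose limit is at most $\frac2n\mathrm{kl}(\frac12\|s)=\Lambda/n$. If the pair has mass zero, one can leave $K$ at arbitrarily small cost. ∎

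#### Proof of Theorem 2.4

**Upper bound for $D_{\min}$.** Apply Lemma A.2 with $\gamma=1$ and $\tau=1-m$, where $0<m<1$. For (ii), take $r^j=(1-m)e_j+mu$. For (i), the smallest coordinate $p_j$ lies in $[m/n,1/n]$. Lower it to $m/n$ and rescale the others, at cost $\mathrm{kl}(p_j\|m/n)$. We may therefore take
$$a=\mathrm{kl}\Big(\frac1n\Big\|\frac mn\Big)=\frac1n\log\frac1m+\beta\log\frac{n-1}{n-m},\qquad\ell=\log\frac1{1-\beta m}.\tag{4}$$
For $m=W(n/e)/n$ we have $\log\frac1m-1=nm$. So both $na$ and $n\ell$ equal $W(n/e)+o(1)$. Take $\eta=n^{-2}$ and apply Lemma A.1.

The choice $m=\eta=1/n$ gives $C_{\min}$. Here $a\le(\log n)/n$, $\ell\le1/n$ and $\eta'\le1/(n-1)$, which proves the explicit bound in §2.3.

**Upper bound for $D_\theta$.** Let $0<\theta<1$. The numbers $\theta p_j-p_{j+1}$ have mean $-(1-\theta)/n$. So $D_\theta\ge0$, with equality exactly when $p_{j+1}-\frac1n=\theta(p_j-\frac1n)$ for all $j$. Going round the cycle shows that this means $p=u$. Hence $D_\theta$ is a convex dispersion.

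Take $\tau=(1-\theta)/n$, so that $D_\theta(p)\le\tau$ means $p_{j+1}\ge\theta p_j$ for all $j$. For (ii), take $r^j_{j+i}\propto\theta^i$ for $0\le i<n$. This gives $\ell=\log\frac1{1-\theta}$.

For (i), let $b=p_{j+1}\in(0,1/n]$ be the smallest coordinate, and let $t=p_j\in[b,b/\theta]$. Re-split their total mass so that $r_{j+1}=\theta r_j$. Then $D_\theta(r)\ge\tau$, and
$$\mathrm{KL}(p\|r)=b\log\frac{b(1+\theta)}{\theta(b+t)}+t\log\frac{t(1+\theta)}{b+t}.$$
The derivative in $t$ is $\log\frac{t(1+\theta)}{b+t}\le0$, so the cost is largest at $t=b$. Thus (i) holds with $a=\frac1n\log\frac{(1+\theta)^2}{4\theta}$.

For $\theta=W(n/4)/n$ we have $\log\frac1{4\theta}=n\theta$. So both $na$ and $n\ell$ equal $W(n/4)+o(1)$. Again take $\gamma=1$ and $\eta=n^{-2}$.

**Lower bounds.** We may suppose that $\rho(C)<\delta\le(\log n)/n$ and that $n$ is large. Put
$$\sigma=\sqrt{2\delta},\qquad s=\frac\delta{\beta(1-2\sigma)},\qquad K=\{q:C(q)\le1-\sigma\}.$$
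The set $K$ is convex, and $ns=n\delta+o(1)$. By Lemma A.1 and Pinsker's inequality, every $(c,p)$ admits a $q$ with $|C(q)-c|<\sigma$ and $\beta c\,\mathrm{KL}(p\|q)<\delta$. We use this twice:

- At $(1-2\sigma,e_j)$, it gives $r^j\in K$ with $r^j_j>e^{-s}\ge1-s$.
- At $(1,p)$, it gives, for every $p$, some $q\notin K$ with $\mathrm{KL}(p\|q)<s$.

Theorem 2.5 now implies $ns>\log\frac1{4s}$. Equivalently, $ns>W(n/4)$.

If $C$ is symmetric, Lemma A.3 with $m=s/\beta$ shows that every $q\notin K$ has a coordinate below $s/(n-1)$. Taking $p=u$ and using (1),
$$s>\mathrm{kl}\Big(\frac1n\Big\|\frac s{n-1}\Big)\ge\frac1n\Big(\log\frac\beta s-1\Big).$$
Hence $ns>W((n-1)/e)=W(n/e)-o(1)$. In both cases, let $\delta\downarrow\rho(C)$. ∎

#### Proof of Proposition 2.6

Obtain $\tilde p$ from $p$ by moving the mass of class $j$ to another fixed class. Put
$$\tilde c=\max\{c,1/n\},\qquad m=(2-\tilde c)/n,\qquad q=(1-m)\tilde p+mu.$$
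Then $\min_iq_i=q_j=m/n\ge n^{-2}$ and $C_{\min}(q)=2-nm=\tilde c$. Also $\tilde c\ge c$ and $1-\tilde c\ge\beta(1-c)$. So the mixture's probability of each class $y\ne j$ is at least $1-2/n$ times its old value. Its probability of class $j$ is at least $n^{-2}$ times its old value. Take logarithms and average. ∎

#### Proof of Proposition 2.7

Use the gate of (4) with $m=W(n/e)/n$ and $\eta=1/(kn^2)$. Lemma A.2 gives $d_1(c,p)\le c\max\{a,\ell\}+\eta'$. By (2), the gap is at most $\max\{a,\ell\}+(k-1)\eta'$, and the last term is $O(n^{-2})$. ∎

### A.4 Proofs related to learned gates

#### Proof of Theorem 3.1

**Upper bounds.** It suffices to bound the gap for each fixed GCN. Parts 1 and 2 then follow from Theorems 2.3 and 2.4.

For part 3, use (2) with $k=2$. Choose classes $i\ne j$ with $\sum_xM_x\bar c_x(\bar p_{x,i}+\bar p_{x,j})\le2/n$. Define
$$D(p)=|p_i-p_j|+\tfrac{\eta^2}2\|p-u\|_1,\qquad G(t)=\min\{1,t/\eta\}.$$
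Given $(c,p)$, obtain $q$ by averaging coordinates $i$ and $j$ of $p$. Then $\mathrm{KL}(p\|q)\le(p_i+p_j)\log2$. Moreover $C(q)\le\eta$ and $C((1-\eta)q+\eta e_i)=1$, so some point between these two has confidence $\max\{c,\eta\}$. As in (3),
$$d_1(c,p)\le c\,(p_i+p_j)\log2+\eta'.$$
Substitute into (2) and let $\eta\to0$.

**The graphs.** We combine blocks from Lemma A.1:
$$B_0=B(0,u),\qquad B_*=B(1,u),\qquad B_j=B(\tfrac12,e_j)\quad(1\le j\le n).$$
Each graph contains $B_0$, $B_*$ and some of the $B_j$. Different blocks have different self-features $x\in\mathbb R^n$. Join each node with hint $z$ to a private unlabelled neighbor with feature $2e_z-x$. This adapts the feature cancellation in Theorem 2.7 of Zeng et al.

The first GCN aggregation produces $e_z$ at both ends of the edge. So any GCN outputs a distribution $P_z$ that depends only on $z$. A one-layer GCN can approach $P_z=e_z$, so the routed infimum is the Bayes loss.

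Fix any Mowst⋆ model. On block $B_\bullet$, denote its weak prediction by $q^\bullet$ and its confidence by $\gamma_\bullet$. Let $E_\bullet$ be the divergence between the true and predicted laws of $(z,y)$. The excess loss is the average of the $E_\bullet$, weighted by block size.

**Common estimates.** Suppose every block present has $E_\bullet\le1/200$. Put $t=\frac1n\sum_z(1-P_{z,z})$. On a block $B(c,p)$, the event $y\ne z$ has true probability $\beta c$ and predicted probability $\beta\gamma_\bullet+(1-\gamma_\bullet)t$.

An event of true probability zero has predicted probability at most $E_\bullet$. On $B_0$ this gives $\min\{\beta,t\}\le E_0$, so $t\le E_0$. Pinsker's inequality then gives $\beta|c-\gamma_\bullet|\le0.05+0.005$. Hence
$$\gamma_*\ge0.89,\qquad0.39\le\gamma_j\le0.61.\tag{5}$$
On $B_j$, the event $y\notin\{j,z\}$ has true probability zero and predicted probability at least $\beta\gamma_j(1-q_j^j)$. Hence
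$$s_j:=1-q^j_j\le6E_j.\tag{6}$$
Let $\bar P=\frac1n\sum_zP_z$, and let $\bar q$ be the predicted label marginal on $B_*$. Then
$$\mathrm{TV}(\bar P,u)\le E_0,\quad\mathrm{KL}(u\|\bar q)\le E_*,\quad\gamma_*(q^*-u)=(\bar q-u)-(1-\gamma_*)(\bar P-u).\tag{7}$$

**Part 1.** Give $B_0$, $B_*$ and $B_1$ equal weight. If the excess loss is below $1/600$, the common estimates apply. By (5)–(7), $\mathrm{TV}(q^*,u)\le0.06$ and $\mathrm{TV}(q^1,e_1)\le0.03$. Therefore
$$\|q^*\|_2^2\le\max_iq_i^*\le0.56<0.97^2\le\|q^1\|_2^2\le\max_iq_i^1.$$
Distributions at total variation distance $T$ have entropies that differ by at most $T\log(n-1)+H_2(T)$ (Audenaert, 2007). So
$$H(q^*)-H(q^1)\ge0.91\log n-H_2(0.06)-H_2(0.03)>0.63-0.37>0.$$
Every standard gate thus has $\gamma_1\ge\gamma_*$, which contradicts (5).

**Part 2.** Give $B_0$ and $B_1$ weight $1/\lceil\log n\rceil$ each, and give $B_*$ the rest. We may assume that the excess loss is at most $(\log n)/n$. Then every $E_\bullet$ is $O(\xi)$, where $\xi=(\log n)^2/n$, and the common estimates apply for large $n$.

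Since $\gamma_1<\gamma_*$, Lemma A.3 and (6) give a class $i$ with $q_i^*<s_1/(n-1)=O(\xi/n)$. On $B_*$, the event $y=z$ has true probability $1/n$. Its predicted probability is at least $(1-\gamma_*)(1-t)$, and at most $2/n+2E_*$ by the Hellinger bound. So $1-\gamma_*=O(\xi)$.

Also on $B_*$, the event $\{y=i,\ z\ne i\}$ has true probability $\beta/n$. Its predicted probability is at most $q_i^*+(1-\gamma_*)t=O(\xi^2)$. By (1),
$$E_*\ge\frac\beta n\big(\log n-4\log\log n-O(1)\big).$$
The block $B_*$ has weight $1-o(1)$, which proves the bound.

**Part 3.** Give $B_0$ and $B_*$ weight $1/3$ each, and give each $B_j$ weight $1/(3n)$. Suppose the excess loss is below $1/(600n)$. Then $E_0,E_*\le1/(200n)$ and $\sum_jE_j\le1/200$. By (6), $\sum_js_j\le0.03$.

The Hellinger bound gives $|n\bar q_i-1|\le0.15$ for every $i$. By (7), $|nq_i^*-1|\le0.2$.

Let $R$ have rows $q^1,\dots,q^n$. Each entry in row $j$ of $I-R$ has magnitude at most $s_j$. So $\|\zeta(I-R)\|_\infty\le0.03\|\zeta\|_\infty$ for all row vectors $\zeta$, and $R$ is invertible. The vector $\zeta=q^*R^{-1}$ sums to 1 and satisfies $\zeta=q^*+\zeta(I-R)$. Hence $\|\zeta\|_\infty\le1.2/(0.97n)$, and $\zeta_i\ge(0.8-0.04)/n>0$ for all $i$.

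Thus $q^*$ is a convex combination of the $q^j$. Quasiconvexity gives $\gamma_*\le\max_j\gamma_j$, which contradicts (5). ∎

#### Proof of Proposition 3.2

Put $c=0.3$. Take blocks $B(1,u)$ and $B(c/\beta,e_1)$ of equal size and with different self-features, and let the strong expert predict $e_z$. Let the weak predictions be $q$ and $r$. Put $h=e^{-\mathrm{KL}(u\|q)}$ and $g=\beta C(r)$. As in Lemma A.1, twice the excess loss is at least
$$\mathrm{kl}(\beta\|\beta C(q))+\beta\log\tfrac1h+\mathrm{kl}(c\|g)+c\log\tfrac1{r_1}.$$
Let $F=(1+c)\log(1+c)-c\log c=0.702\ldots$ There are three cases.

- If $h<1/e$, the second term exceeds $\beta$.
- If $C(r)\ge C(q)$, the first term is at least $\mathrm{kl}(\beta\|g)\ge\beta\log\frac1g-o(1)$. The first and third terms then total at least $\beta\min_g\{\log\frac1g+\mathrm{kl}(c\|g)\}-o(1)$. The minimum is $2\log2-F=0.684\ldots$, attained at $g=(1+c)/2$.
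- Otherwise, Lemma A.5 gives $r_1\le1-h'$ with $h'=h-\varepsilon_n$. The second and fourth terms then total at least $\beta\min_{h'}\{\log\frac1{h'}+c\log\frac1{1-h'}\}-o(1)$. The minimum is $F$, attained at $h'=1/(1+c)$.

Each bound exceeds $2/3$ for large $n$. ∎

## B Limitations

The results concern worst-case optimal cross-entropy. They do not address accuracy, sample complexity or training dynamics, and we report no experiments. The constants in Table 1 are asymptotic, and we do not determine the exact price for small $n$.

The lower bounds use the monotonicity of $G$ required by Definition 2.1. They apply to a neural implementation of $G$ only when it is monotone. The graphs in Theorem 3.1 exploit the fact that a GCN can lose a node's self-features. A strong expert that represents the Bayes predictor by itself needs neither a router nor a gate.
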